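\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newcommand{\cl}{{\rm cl}}
\newcommand{\CC}{{\sf CC}}
\newcommand{\FCC}{{\sf FCC}}

\title{Eliminating Ties from Non-uniformly Stable Matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Non-uniform stability contains super-stability and strong stability as special
cases. We prove that, in two-sided markets, it reduces to stability without ties.
Replacing every edge by a gadget gives a polynomial-size instance with strict
preferences, parallel edges, and forbidden edges, whose solutions represent
exactly the non-uniformly stable matchings, up to indifference of all agents.
The reduction is valid under two matroid constraints, and it preserves maximum
weights when weights are given in unary.
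We deduce that, in the one-to-one bipartite setting, the existence problems for
super-stability, strong stability, and non-uniform stability are all complete
for $\CC$, the complexity class of the classical stable marriage problem.
Finally, we prove that the words ``up to indifference'' cannot be dropped.
There is an instance with $n$ agents on each side whose strongly stable matching
polytope is an affine image of the super-stable matching polytope of a bipartite
instance only if that instance has $2^{\Omega(\sqrt{n})}$ edges.
If matchings must be mapped to matchings, then $2^{\Theta(n)}$ edges are
necessary and sufficient.
\end{abstract}

\section{Introduction}

Suppose that two groups of agents are to be matched, and that every agent ranks
the possible partners. When the rankings are strict, the stable matchings of Gale
and Shapley~\cite{GS} are well understood. They exist, they form a distributive
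lattice, and one can optimize over them and avoid prescribed forbidden edges in
polynomial time~\cite{Dias,GI,ILG}.

For rankings with ties, Irving~\cite{Irving} studied super-stability and strong
stability. Under the former, a pair blocks a matching if neither agent loses by
deviating. Under the latter, one of the two must also gain.
Each notion has acquired its own algorithms, lattice theorem, and polyhedral
description. Kamiyama~\cite{K24} asked whether these results can be proved for
both notions at once. To this end, he introduced non-uniform stability, in which
every edge is assigned one of the two blocking rules, and he extended the three
results to it. He later extended the algorithm to common independent sets of two
matroids~\cite{K26}.

These results leave a more basic question. Is the theory with ties parallel to
the theory of Gale and Shapley, or is it a part of that theory?
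The obstacle is strong stability. If all agents are indifferent, then strongly
stable matchings are perfect matchings, and accordingly the algorithms
in~\cite{Irving,K24,KMMP} alternate between proposals and computations of maximum
matchings. We prove that the answer depends on whether we distinguish two
matchings between which every agent is indifferent. We call such matchings
equivalent.

In Section~\ref{section:reduction}, we prove that ties can be eliminated up to
equivalence. We replace every edge by a gadget, and obtain a polynomial-size
instance with strict preferences, parallel edges, and forbidden edges.
Every stable matching that avoids the forbidden edges gives a non-uniformly
stable matching, and every equivalence class arises in this way.
Given integer weights in unary, we can arrange that a heaviest member of every
class arises. The construction does not solve any matching problem, and it works
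for two arbitrary matroids.

In Section~\ref{section:complexity}, we determine the complexity of non-uniform
stability in the one-to-one bipartite setting. The classical stable marriage
problem is complete for the class $\CC$ defined by comparator
circuits~\cite{CFL,MS,Sub}, which lies between ${\sf NL}$ and ${\sf P}$.
We prove that the existence problems for super-stability, strong stability, and
non-uniform stability are all $\CC$-complete. Thus, they are equivalent to each
other and to the problem of Gale and Shapley under logarithmic-space reductions,
and they are not ${\sf P}$-complete unless $\CC = {\sf P}$.
For unary weights, even a maximum-weight non-uniformly stable matching can be
found within this class.

In Section~\ref{section:polytope}, we prove that ties cannot be eliminated
efficiently if all matchings must be represented. We consider the complete
bipartite graph with $n$ indifferent agents on each side. Suppose that its
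strongly stable matching polytope is an affine image of the super-stable matching
polytope of a bipartite instance with $m$ edges, where parallel and forbidden
edges are allowed. We prove that $m \ge 2^{\Omega(\sqrt{n})}$, and that
$m \ge 2^{\Omega(n/\log n)}$ if the latter instance has $n^{O(1)}$ agents.
If the map sends matchings to matchings, then the least possible $m$ is
$2^{\Theta(n)}$. These bounds are unconditional.
In the other direction, super-stability is simulated by strong stability with
four edges per edge (Lemma~\ref{lemma:super}).
Hence the two notions have the same computational complexity but very different
expressive power. For arbitrary affine maps, we do not close the gap between
$2^{\Omega(\sqrt{n})}$ and $2^{O(n)}$.

\subsection{Related work}

Kunysz, Paluch, and Ghosal~\cite{KPG} represented the equivalence classes of
strongly stable matchings by a poset, which is computed by an algorithm for
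strong stability. Kunysz~\cite{Kunysz} and Hu and Garg~\cite{HG} described the
polytopes for strong stability and super-stability, respectively.
To our knowledge, neither a local reduction from strong stability to strict
preferences nor its membership in $\CC$ has appeared before.
Our reduction does not improve sequential running times such as that
of~\cite{KMMP}.

Several of our tools have well-known origins. Parallel copies of an edge that the
two sides rank in opposite orders are the discrete salaries of Crawford and
Knoer~\cite{CK}. Lemma~\ref{lemma:auction} is a matroid form of the standard
error bound for auctions~\cite{Bertsekas,DGS}, and its unweighted case for graphs
corresponds to the multi-level proposal algorithm of Kavitha~\cite{Kavitha}.
Copies of edges were used to approximate maximum weakly stable matchings
in~\cite{CKY,Yokoi}, and auxiliary payments were used for Pareto-stability
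in~\cite{DLP}. The gadget of Lemma~\ref{lemma:super} is a variant of the
subdivision of Cechl\'arov\'a and Fleiner~\cite{CF}.
The treatment of strict instances in Section~\ref{section:complexity} follows
ideas from~\cite{Feder,GI,ILG,Sub}.
Section~\ref{section:polytope} uses the reduction from set disjointness of Raz
and Wigderson~\cite{RW} and a theorem of Kane, Lovett, and Rao~\cite{KLR}.
Fiorini and Pashkovich~\cite{FP} proved lower bounds of a similar kind for a
different class of extensions, namely uncapacitated flow polyhedra.

\section{Preliminaries}

For a function $x$ on a finite set and a subset $X$ of that set, we write
$x(X) := \sum_{e \in X} x(e)$, and $\chi_X$ is the characteristic vector of $X$.
Logarithms have base two.

\subsection{Setting}

An \emph{instance} consists of a non-empty finite set $E$, a partition of $E$ into
possibly empty sets $E_1,E_2$, loopless matroids ${\bf M}_1,{\bf M}_2$ on $E$, and
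functions $r_1,r_2$ from $E$ to the positive integers. We call $r_i(e)$ the
\emph{score} of $e$ on side $i$. Higher scores are preferred, and equal scores are
ties. The closure operator of ${\bf M}_i$ is denoted by $\cl_i$.

In a \emph{marriage instance}, $E$ is the edge set of a bipartite graph with sides
$V_1,V_2$, and a set is independent in ${\bf M}_i$ if no two of its edges share an
end in $V_i$. Parallel edges are allowed. Here the common independent sets are the
matchings, and a vertex in $V_i$ ranks its edges by $r_i$.

For $I \subseteq E$ and a positive integer $t$, define
$I_i[t] := \{f \in I \mid r_i(f) \ge t\}$. For $e \in E$, define
\begin{equation*}
\tau_i(e;I) := \max\{t \ge 1 \mid e \in \cl_i(I_i[t])\},
\end{equation*}
where the maximum of the empty set is $0$. If $I$ is independent in ${\bf M}_i$ and
$e \in I$, then $\tau_i(e;I) = r_i(e)$. For a matching $I$, the number
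$\tau_i(e;I)$ is the score of the edge of $I$ at the end of $e$ in $V_i$, and it is
$0$ if this end is uncovered.

\subsection{Non-uniform stability}

Let $I$ be a common independent set. An element $e \in E \setminus I$
\emph{weakly blocks} $I$ if $r_i(e) \ge \tau_i(e;I)$ for both $i \in \{1,2\}$.
It \emph{strongly blocks} $I$ if, in addition, at least one of these inequalities
is strict. We call $I$ \emph{non-uniformly stable} if no element of $E_1$ weakly
blocks it and no element of $E_2$ strongly blocks it.
This is the definition of~\cite{K26}, and for marriage instances it is that
of~\cite{K24}. The cases $E_1 = E$ and $E_2 = E$ are \emph{super-stability} and
\emph{strong stability}, respectively.

Common independent sets $I,J$ are \emph{equivalent} if
$\tau_i(e;I) = \tau_i(e;J)$ for all $e$ and $i$. For matchings, this says that
every vertex is indifferent between $I$ and $J$.

\subsection{Strict instances}

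An instance is \emph{strict} if $r_1,r_2$ are injective. Then the two blocking
rules coincide, and we simply speak of \emph{stable} sets. Thus, a common
independent set $N$ is stable if and only if every element outside $N$ is
\emph{dominated} on some side $i$, that is, spanned in ${\bf M}_i$ by the elements
of $N$ that side $i$ prefers to it. Fleiner~\cite{Fleiner} proved that every strict
instance has a stable set.

For a strict marriage instance, we use the following classical facts
(see~\cite{Fleiner,GI,HM}).
\begin{description}
\item[(G1)] All stable matchings cover the same vertices.
\item[(G2)] Let $\mu,\sigma$ be stable matchings. Giving every vertex of $V_1$ the
better (resp.\ worse) of its edges in $\mu,\sigma$ yields a stable matching
$\mu \wedge \sigma$ (resp.\ $\mu \vee \sigma$), in which every vertex of $V_2$ has
the worse (resp.\ better) of its two edges. In particular,
$\chi_{\mu} + \chi_{\sigma} = \chi_{\mu \wedge \sigma} + \chi_{\mu \vee \sigma}$.
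\item[(G3)] For $X \subseteq E$, let $R_i(X)$ be the set of edges in $X$ that are
not the best edge of $X$ at their end in $V_i$. Start with $X = E$, and apply the
map $X \mapsto E \setminus R_2(E \setminus R_1(X))$ a total of $|E|$ times.
Then $X \setminus R_1(X)$ is the \emph{$V_1$-optimal} stable matching, that is,
the best one for every vertex of $V_1$.
\end{description}

Let $\top,\bot$ be new symbols. We encode a stable matching $\sigma$ by
\begin{equation*}
D(\sigma) := \{\top\} \cup \{e \in E \mid r_1(e) > \tau_1(e;\sigma)\}.
\end{equation*}
The map $D$ turns $\wedge$ into $\cap$ and $\vee$ into $\cup$.
Let $e^+$ be the edge immediately above $e$ in the list of its end in $V_1$, and
let $e^+ := \top$ if there is no such edge. Then
\begin{equation} \label{eq:decode}
\chi_{\sigma}(e) = \chi_{D(\sigma)}(e^+) - \chi_{D(\sigma)}(e),
\end{equation}
and thus $D$ is injective.

A \emph{sublattice} is a family $\mathcal{F}$ of stable matchings that is closed
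under $\wedge$ and $\vee$. Let $A(\mathcal{F})$ be the set of arcs $(x,y)$ on the
node set $E \cup \{\top,\bot\}$ such that, for every $\sigma \in \mathcal{F}$,
$x \in D(\sigma)$ implies $y \in D(\sigma)$. A set of nodes is \emph{closed} if no
arc leaves it. The next lemma is a standard form of Birkhoff's representation
theorem.

\begin{lemma} \label{lemma:closed}
For a sublattice $\mathcal{F}$, the sets $D(\sigma)$ with $\sigma \in \mathcal{F}$
are exactly the closed sets of $A(\mathcal{F})$ that contain $\top$ and do not
contain $\bot$.
\end{lemma}
\begin{proof}
Every $D(\sigma)$ is such a set. Conversely, let $X$ be such a set, and let
$x \in X$. Since $(x,\bot) \notin A(\mathcal{F})$, some $\sigma \in \mathcal{F}$
satisfies $x \in D(\sigma)$. Let $\sigma_x$ be the meet of all these $\sigma$.
Then $(x,y) \in A(\mathcal{F})$ for every $y \in D(\sigma_x)$, and hence
$x \in D(\sigma_x) \subseteq X$. Thus, $X = D(\bigvee_{x \in X} \sigma_x)$.
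\end{proof}

\section{Reduction}
\label{section:reduction}

Given a strict instance and a set of \emph{forbidden} elements, we call a stable
set a \emph{solution} if it contains no forbidden element. Forbidden elements are
still allowed to block. The goal of this section is the following theorem.
Its unweighted version is the case $W = 0$.

\begin{theorem} \label{theorem:reduction}
Consider an instance with $m$ elements and integer weights
$\omega \colon E \to \{-W,\dots,W\}$. The construction below gives a strict
instance with $O(m^2(mW+1))$ elements, a set of forbidden elements, and a map $\pi$
with the following properties.
\begin{description}
\item[(R1)] For every solution $N$, the set $\pi(N)$ is non-uniformly stable.
\item[(R2)] For every non-uniformly stable set $I$, there is a solution $N$ such
that $\pi(N)$ is equivalent to $I$ and $\omega(\pi(N)) \ge \omega(I)$.
\end{description}
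Each new element represents at most one element of $E$, and $\pi(N)$ is the set of
elements represented in $N$. A marriage instance is transformed into a marriage
instance, in logarithmic space if $W$ is given in unary.
\end{theorem}

The construction has two steps. The first step removes $E_1$.
We replace each $e \in E_1$ by four elements $e^1,e^2,g^1_e,g^2_e$.
For each $i \in \{1,2\}$, the element $e^i$ takes over the position and the score
of $e$ in ${\bf M}_i$. The other three elements
\begin{equation*}
g^i_e, \quad e^{3-i}, \quad g^{3-i}_e
\end{equation*}
form a new direct summand of ${\bf M}_i$ in which they are parallel, and their
scores on side $i$ are $3,2,1$, respectively. In a graph, this subdivides $e$ into
three edges and doubles the middle one. The element $e^1$ represents $e$ and has
weight $\omega(e)$. The other three represent nothing and have weight zero.
Every element of $E_2$ represents itself.

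\begin{lemma} \label{lemma:super}
Passing to represented elements maps the strongly stable sets of the new instance
onto the non-uniformly stable sets of the original instance. This map preserves
weights, and it sends equivalent sets to equivalent sets.
\end{lemma}
\begin{proof}
Let $J$ be a common independent set of the new instance, and let $J_e$ be its
intersection with the four elements replacing $e \in E_1$.
If $J_e \subseteq \{e^i\}$, then $g^{3-i}_e$ strongly blocks $J$.
Thus, we may assume that every $J_e$ is one of $\{e^1,e^2\}$, $\{g^1_e\}$, and
$\{g^2_e\}$. Then the represented set $I$ is a common independent set, and the
values of $\tau_i$ on the old summand of ${\bf M}_i$ are the same for $I$ and $J$.
In particular, an element of $E_2$ strongly blocks $J$ if and only if it strongly
blocks $I$.

If $J_e = \{e^1,e^2\}$, then $g^i_e$ loses on side $3-i$, and so it does not block.
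Suppose that $J_e = \{g^i_e\}$. Then $e^{3-i}$ and $g^{3-i}_e$ lose on side $i$,
while $e^i$ gains on side $3-i$. Hence none of them strongly blocks $J$ if and only
if $\tau_i(e;I) > r_i(e)$. Such an index $i$ exists exactly when $e$ does not weakly
block $I$. Therefore, $I$ is non-uniformly stable if $J$ is strongly stable, and
every non-uniformly stable set arises by choosing such an index for each of the
elements of $E_1$ outside it. The last assertion follows from the choice of the
weights and the equality of the values of $\tau_i$.
\end{proof}

In the second step, we assume that $E_2 = E$. Let $\rho \ge 1$ be an integer upper
bound on the size of a common independent set. Define
\begin{equation*}
s(e) := (\rho+1)(2\rho W + 1 + \omega(e)) \ge 2, \qquad K := \max_{e \in E} s(e).
\end{equation*}
We replace each $e \in E$ by the following \emph{copies}, which represent $e$ and
are parallel in both matroids.
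\begin{itemize}
\item The \emph{ordinary} copies are the triples $(e,p_1,p_2)$, where $p_1,p_2$ are
positive integers with $p_1 + p_2 = s(e)$.
\item The \emph{forbidden} copies are $(e,K,0)$ and $(e,0,K)$.
\end{itemize}
We call $p_i$ the \emph{share} of side $i$ in the copy $(e,p_1,p_2)$.
Side $i$ prefers the copy with the higher score $r_i(e)$, and among equal scores it
prefers the higher share. The remaining ties are broken by a fixed order of $E$.
This defines a strict instance. In Lemmas~\ref{lemma:sound}, \ref{lemma:complete},
and~\ref{lemma:auction}, $\pi$ is the map from copies to the elements they represent.

\begin{lemma} \label{lemma:sound}
For every solution $N$, the set $J := \pi(N)$ is strongly stable.
\end{lemma}
\begin{proof}
Clearly, $J$ is a common independent set. Suppose that $e$ strongly blocks $J$.
By symmetry, we may assume that $r_1(e) \ge \tau_1(e;J)$ and $r_2(e) > \tau_2(e;J)$.
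Consider $x := (e,K,0)$. All shares in $N$ are less than $K$. Hence a copy in $N$
that side $1$ prefers to $x$ has score greater than $r_1(e)$, and so $x$ is not
dominated on side $1$. A copy that side $2$ prefers to $x$ has score at least
$r_2(e)$, and so $x$ is not dominated on side $2$. This contradicts the stability
of $N$.
\end{proof}

\begin{lemma} \label{lemma:complete}
For every strongly stable set $I$, there is a solution $N$ such that $\pi(N)$ is
equivalent to $I$ and $\omega(\pi(N)) \ge \omega(I)$.
\end{lemma}

We postpone the proof of Lemma~\ref{lemma:complete} to
Section~\ref{section:complete}.

\begin{proof}[Proof of Theorem~\ref{theorem:reduction}]
After the first step, there are at most $4m$ elements, and we can take
$\rho := 2m$. The second step makes $s(e) + 1 = O(m(mW+1))$ copies of each of them.
Lemmas~\ref{lemma:super}, \ref{lemma:sound}, and~\ref{lemma:complete} give (R1) and
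(R2). Both steps preserve marriage instances. They only require comparisons of
scores and arithmetic on polynomially bounded integers, and thus they can be carried
out in logarithmic space.
\end{proof}

As an illustration, consider a marriage instance. By (G2), the solutions form a
sublattice, and every original vertex ranks its copies first by their scores.
Hence the vectors of scores that $V_1$ receives in non-uniformly stable matchings
are closed under coordinatewise maximum and minimum. This recovers the distributive
lattice of~\cite[Theorem~4]{K24} from the classical one.

\subsection{Proof of Lemma~\ref{lemma:complete}}
\label{section:complete}

We first prove that, inside ties, a stable set of ordinary copies solves a matroid
intersection problem.

\begin{lemma} \label{lemma:auction}
Let ${\bf L}_1,{\bf L}_2$ be loopless matroids on a set $T \subseteq E$ whose common
independent sets have size at most $\rho$. Suppose that each ${\bf L}_i$ is the
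direct sum of its restrictions to the sets $T_i^t := \{e \in T \mid r_i(e) = t\}$.
Let $N$ be a stable set of the strict instance formed by the ordinary copies of the
elements of $T$, with ${\bf L}_i$ in place of ${\bf M}_i$.
Then $J := \pi(N)$ has maximum size among the common independent sets of
${\bf L}_1,{\bf L}_2$, and it has maximum weight among those of maximum size.
\end{lemma}
\begin{proof}
Every $f \in J$ has exactly one copy in $N$. Let $p_1(f),p_2(f)$ be its shares.
For $e \in T$, let $y_i(e)$ be the largest positive integer $a$ such that
$\{f \in J \mid p_i(f) \ge a\}$ spans $e$ in ${\bf L}_i$, and let $y_i(e) := 0$ if
there is none.

\begin{claim} \label{claim:dual}
For every $e \in T$, we have $y_1(e) + y_2(e) \ge s(e) - 1$.
\end{claim}
\begin{proof}
Otherwise, there is an ordinary copy $x = (e,a_1,a_2)$ with $a_1 > y_1(e)$ and
$a_2 > y_2(e)$. Then $x \notin N$, and so $x$ is dominated on some side $i$.
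Since ${\bf L}_i$ is a direct sum, $x$ is already spanned by the copies in $N$ that
are preferred to $x$ and have score $r_i(e)$. Their shares on side $i$ are at least
$a_i$. Thus, $y_i(e) \ge a_i$, which is a contradiction.
\end{proof}

Let $I$ be a common independent set of ${\bf L}_1,{\bf L}_2$. For every $a \ge 1$,
the set $\{e \in I \mid y_i(e) \ge a\}$ is independent in ${\bf L}_i$ and is spanned
by $\{f \in J \mid p_i(f) \ge a\}$. Hence it is no larger than the latter set.
Summing over $a$, we obtain $y_i(I) \le p_i(J)$. By Claim~\ref{claim:dual},
\begin{equation*}
s(I) - \rho \le y_1(I) + y_2(I) \le p_1(J) + p_2(J) = s(J).
\end{equation*}
Both $s(I)$ and $s(J)$ are multiples of $\rho + 1$. Thus, $s(I) \le s(J)$, that is,
\begin{equation*}
(2\rho W + 1)(|I| - |J|) \le \omega(J) - \omega(I).
\end{equation*}
The right-hand side is at most $2\rho W$. Hence $|I| \le |J|$, and if equality
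holds, then $\omega(I) \le \omega(J)$.
\end{proof}

Now let $I$ be a strongly stable set. Define
\begin{equation*}
T := \{e \in E \mid \tau_1(e;I) = r_1(e), \ \tau_2(e;I) = r_2(e)\}.
\end{equation*}
Then $I \subseteq T$. Since $I$ is strongly stable, every $e \in E \setminus T$
satisfies $\tau_i(e;I) > r_i(e)$ for some $i$. Define
\begin{equation*}
{\bf L}_i := \bigoplus_{t} \, ({\bf M}_i / I_i[t+1]) \, | \, T_i^t .
\end{equation*}
An element of $T_i^t$ belongs to $\cl_i(I_i[t])$ but not to $\cl_i(I_i[t+1])$.
Hence ${\bf L}_i$ is loopless, and $I$ is a base of ${\bf L}_i$.
By Fleiner's theorem, there is a stable set $N$ as in Lemma~\ref{lemma:auction}.
That lemma shows that $J := \pi(N)$ is a common base of ${\bf L}_1,{\bf L}_2$ and
that $\omega(J) \ge \omega(I)$.

\begin{claim} \label{claim:span}
For all $i$ and $t$, we have $\cl_i(J_i[t]) = \cl_i(I_i[t])$.
\end{claim}
\begin{proof}
We use downward induction on $t$. For large $t$, both sets are empty.
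Since $I \cap T_i^t$ and $J \cap T_i^t$ are bases of the same summand of
${\bf L}_i$, the induction hypothesis gives
\begin{equation*}
\cl_i(J_i[t]) = \cl_i\bigl(I_i[t+1] \cup (J \cap T_i^t)\bigr)
= \cl_i\bigl(I_i[t+1] \cup T_i^t\bigr) = \cl_i(I_i[t]). \qedhere
\end{equation*}
\end{proof}

In particular, $I$ and $J$ have the same closure in ${\bf M}_i$ and the same size.
Thus, $J$ is a common independent set of ${\bf M}_1,{\bf M}_2$, and it is equivalent
to $I$. Since $N$ consists of ordinary copies, it remains to prove that $N$ is
stable in the whole strict instance.

Let $x \notin N$ be a copy of $e \in E$. If $e \notin T$, then
$\tau_i(e;J) = \tau_i(e;I) > r_i(e)$ for some $i$, and $x$ is dominated on side $i$.
Suppose that $e \in T$. Let $Z_i$ be the set of elements $f \in J$ such that
$r_i(f) = r_i(e)$ and side $i$ prefers the copy of $f$ in $N$ to $x$.
For some $i$, the set $Z_i$ spans $e$ in ${\bf L}_i$.
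Indeed, if $x$ is ordinary, then this follows from the choice of $N$.
If $x$ is forbidden, then we take the side $i$ on which its share is zero.
On that side, $Z_i$ contains all elements of $J$ of score $r_i(e)$, and these form a
base of the summand containing $e$. With $t := r_i(e)$, Claim~\ref{claim:span} now
gives
\begin{equation*}
e \in \cl_i(I_i[t+1] \cup Z_i) = \cl_i(J_i[t+1] \cup Z_i).
\end{equation*}
Side $i$ prefers the copies in $N$ of all elements of $J_i[t+1] \cup Z_i$ to $x$.
Hence $x$ is dominated, and Lemma~\ref{lemma:complete} is proved.

\section{Complexity}
\label{section:complexity}

A comparator gate replaces the bits $a,b$ on two wires by $a \wedge b$ and
$a \vee b$. A comparator circuit is a sequence of such gates, and $\CC$ is the class
of problems reducible in logarithmic space to evaluating a given wire of a given
comparator circuit on a given input. The class $\FCC$ consists of the functions of
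polynomial output length whose output bits can be decided in $\CC$.
We use the following results (see~\cite[Sections~3 and~5, Appendix~B]{CFL}).
\begin{description}
\item[(C1)] ${\sf NL} \subseteq \CC$, and comparator circuits with negation gates
can be evaluated in $\CC$.
\item[(C2)] $\FCC$ is closed under composition.
\item[(C3)] Consider a simple bipartite graph with linearly ordered sides $V_1,V_2$.
Its \emph{greedy matching} is obtained by matching the vertices of $V_1$ in order,
each to its first uncovered neighbor if there is one. Deciding whether this matching
covers a given vertex is $\CC$-complete.
\end{description}
By (C1) and (C2), a computation is in $\FCC$ if it has a constant number of stages,
each of which runs in logarithmic space, computes reachability in a directed graph,
or applies a function in $\FCC$ to polynomially many inputs in parallel.

\begin{theorem} \label{theorem:cc}
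There is a function in $\FCC$ that, given a marriage instance with integer weights
in unary, returns a maximum-weight non-uniformly stable matching or reports that no
non-uniformly stable matching exists. The existence problem for marriage instances
is $\CC$-complete, and it remains so under either of the restrictions $E_1 = E$ and
$E_2 = E$.
\end{theorem}

We need three lemmas.

\begin{lemma} \label{lemma:optimal}
The $V_1$-optimal stable matching of a strict marriage instance can be found in
$\FCC$.
\end{lemma}
\begin{proof}
Store $\chi_X$ on one wire for each edge. For each $v \in V_i$, take a new wire with
value $0$, and compare it with the wires of the edges at $v$ from the best to the
worst, always placing the disjunction on the new wire. Afterwards the edge wires
carry $\chi_{R_i(X)}$. Thus, the iteration in (G3) is performed by a comparator
circuit with negation gates, which can be written down in logarithmic space.
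\end{proof}

\begin{lemma} \label{lemma:closure}
Given a directed graph with integer node weights $c$ in unary, a closed set of
maximum weight can be found in $\FCC$.
\end{lemma}
\begin{proof}
We form a bipartite graph $H$. Its left side has $c(x)$ clones of every node $x$ with
$c(x) > 0$, and its right side has $-c(y)$ clones of every node $y$ with $c(y) < 0$.
A clone of $x$ is adjacent to a clone of $y$ if $y$ is reachable from $x$.
For a set $Y$ of left vertices, let $\delta(Y)$ be $|Y|$ minus the number of
neighbors of $Y$.

If $X$ is closed and $Y$ is the set of left clones of its nodes, then
$c(X) \le \delta(Y)$. Conversely, for any $Y$, the set $X$ of nodes reachable from
nodes with a clone in $Y$ is closed, and $c(X) \ge \delta(Y)$.
Hence it suffices to maximize $\delta$. By the standard proof of K\H{o}nig's theorem,
given a maximum matching of $H$, a maximizer is the set of left vertices reachable
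from uncovered left vertices by alternating paths.

To find a maximum matching, regard $H$ as a marriage instance with all scores equal
and all weights zero. By Lemma~\ref{lemma:auction} with ${\bf L}_i = {\bf M}_i$, any
stable matching of the ordinary copies gives a maximum matching of $H$.
Lemma~\ref{lemma:optimal} finds one.
\end{proof}

\begin{lemma} \label{lemma:solution}
Given a strict marriage instance with forbidden edges and integer weights $\omega$ in
unary, we can in $\FCC$ find a maximum-weight solution or decide that there is no
solution.
\end{lemma}
\begin{proof}
Let $\mathcal{F}$ be the family of all stable matchings. For every edge $e$, with end
$u$ in $V_2$, delete the edges that $u$ ranks below $e$, and let $\nu_e$ be the
$V_1$-optimal stable matching of the resulting instance. We compute all these
matchings in parallel by Lemma~\ref{lemma:optimal}. If $e \in \nu_e$, then the deleted
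edges do not block $\nu_e$, and so $\nu_e \in \mathcal{F}$.

Let $\sigma \in \mathcal{F}$ and $e \in \sigma$. Then $\sigma$ remains stable after
the deletion, and thus $\nu_e \wedge \sigma = \nu_e$. By (G1) and (G2), $\nu_e$ covers
$u$ by an edge that is not better than $e$. Hence $e \in \nu_e$.
Since $\sigma \neq \emptyset$, these facts and (G1) imply that
$D(\sigma) = \bigcup_{e \in \sigma} D(\nu_e)$. Therefore, an arc belongs to
$A(\mathcal{F})$ if and only if it leaves none of the sets $D(\nu_e)$ with
$e \in \nu_e$. This determines $A(\mathcal{F})$ in logarithmic space.

Add the arc $(e^+,e)$ for every forbidden edge $e$. By Lemma~\ref{lemma:closed} and
\eqref{eq:decode}, the solutions correspond to the closed sets that contain $\top$ and
not $\bot$. There is none exactly when $\bot$ is reachable from $\top$.
Otherwise, the nodes reachable from $\top$ must be included, the nodes that reach
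$\bot$ must be excluded, and we may add any closed set of the graph induced by the
other nodes. By \eqref{eq:decode}, we have $\omega(\sigma) = c(D(\sigma))$, where
\begin{equation*}
c(x) := \sum_{e \in E \colon e^+ = x} \omega(e) - \omega(x)
\end{equation*}
and $\omega(\top) := \omega(\bot) := 0$. Thus, Lemma~\ref{lemma:closure} finds an
optimal choice.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:cc}]
Apply Theorem~\ref{theorem:reduction}. Give each new edge the weight of the edge that
it represents, or zero if it represents nothing. Then a solution $N$ has weight
$\omega(\pi(N))$. The first statement follows from (R1), (R2), and
Lemma~\ref{lemma:solution}.

For hardness, take a graph and a vertex $z$ as in (C3), and let every vertex rank its
neighbors by the given order. The first non-isolated vertex of $V_1$ and its first
neighbor rank each other first, and so they are matched in every stable matching.
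By induction, the greedy matching $\mu$ is the only stable matching.
Add two new vertices adjacent only to $z$, and tie them at the bottom of the list of
$z$. The side opposite to $z$ has no ties. Hence weak and strong blocking coincide,
and the choice of $E_1,E_2$ is irrelevant.

If $\mu$ covers $z$, then no edge blocks $\mu$ in the new instance.
Conversely, a matching that does not cover $z$ by an old edge is blocked by one of the
two new edges. Hence a non-uniformly stable matching is a stable matching of the old
instance that covers $z$, and it exists only if $\mu$ covers $z$.
\end{proof}

\section{Polyhedral Lower Bounds}
\label{section:polytope}

Let $n \ge 2$, and consider the complete bipartite graph $K_{n,n}$ with all scores
equal. Its strongly stable matchings are its perfect matchings. They form a single
equivalence class, and the convex hull of their characteristic vectors is the Birkhoff
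polytope ${\bf B}_n$. In this section, we prove that no small instance without ties,
and no small instance of super-stability, represents this polytope.
The following lemma lets us treat both cases together.

\begin{lemma} \label{lemma:sublattice}
Consider a marriage instance with forbidden edges, and break its ties arbitrarily.
The super-stable matchings of the original instance that avoid the forbidden edges
form a sublattice of the resulting strict instance.
\end{lemma}
\begin{proof}
Two such matchings $\mu,\sigma$ are stable in the strict instance, and
$\mu \wedge \sigma \subseteq \mu \cup \sigma$ avoids the forbidden edges.
Suppose that $e$ weakly blocks $\mu \wedge \sigma$ in the original instance.
The end of $e$ in $V_2$ is assigned in $\mu \wedge \sigma$ as in one of $\mu,\sigma$,
say $\mu$. In particular, $e \notin \mu$. The end of $e$ in $V_1$ is at least as well
off in $\mu \wedge \sigma$ as in $\mu$. Hence $e$ weakly blocks $\mu$, which is a
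contradiction. For $\mu \vee \sigma$, we exchange the two sides.
\end{proof}

We say that a sublattice $\mathcal{F}$ \emph{represents} ${\bf B}_n$ if an affine map
$\varphi$ sends the convex hull of $\{\chi_{\sigma} \mid \sigma \in \mathcal{F}\}$ onto
${\bf B}_n$. We write $\varphi(\sigma)$ for $\varphi(\chi_{\sigma})$.
The representation is \emph{integral} if every $\varphi(\sigma)$ is the characteristic
vector of a perfect matching.

\begin{theorem} \label{theorem:lower}
Suppose that a sublattice $\mathcal{F}$ of a strict marriage instance with $m$ edges
and $k$ non-isolated vertices in $V_1$ represents ${\bf B}_n$.
\begin{description}
\item[(L1)] We have $\log m \cdot \log(2k \log m) = \Omega(n)$. In particular,
$m \ge 2^{\Omega(\sqrt{n})}$, and if $k = n^{O(1)}$, then
$m \ge 2^{\Omega(n/\log n)}$.
\item[(L2)] If the representation is integral, then $m \ge 2^{(n-4)/2} - 1$.
\end{description}
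Furthermore, there is an integral representation with $m = 2^{O(n)}$ and $k = n$.
\end{theorem}

Notice that $m \ge 2$, because $\mathcal{F}$ has at least two members.
Every extreme point of ${\bf B}_n$ equals $\varphi(\sigma)$ for some
$\sigma \in \mathcal{F}$. Moreover, (G2) implies that
\begin{equation} \label{eq:modular}
\varphi(\mu) + \varphi(\sigma) = \varphi(\mu \wedge \sigma) + \varphi(\mu \vee \sigma)
\qquad (\mu,\sigma \in \mathcal{F}).
\end{equation}

For (L1), we consider the following communication problem. Alice has a perfect matching
$M$ of $K_{n,n}$. Bob has a set $S$ of left vertices and a set $T$ of right vertices
with $|S| + |T| = n + 1$. Bob has to output an edge of $M$ in $S \times T$.
Such an edge exists, since every $x \in {\bf B}_n$ satisfies
\begin{equation} \label{eq:hall}
x(S \times T) \ge |S| - (n - |T|) = 1.
\end{equation}
A \emph{protocol} may use public random bits, and it must succeed with probability at
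least $9/10$ on every input. The next lemma is essentially due to Raz and
Wigderson~\cite{RW}. We include the proof for the form that we need.

\begin{lemma} \label{lemma:rw}
Every protocol communicates $\Omega(n)$ bits in the worst case.
\end{lemma}
\begin{proof}
Let $\ell := \lfloor (n-1)/2 \rfloor$. Suppose that Alice has $a \in \{0,1\}^{\ell}$ and
Bob has $b \in \{0,1\}^{\ell}$. Deciding whether $a_j = b_j = 1$ for some $j$, with error
at most $1/3$, requires $\Omega(\ell)$ bits~\cite{KS}.

For each $j \in \{1,\dots,\ell\}$, take left vertices $u_j,u_j'$ and right vertices
$v_j,v_j'$. Alice uses the edges $u_jv_j,u_j'v_j'$ if $a_j = 0$, and the edges
$u_jv_j',u_j'v_j$ if $a_j = 1$. Bob puts $u_j,u_j'$ in $S$ if $b_j = 0$, and he puts
$u_j$ in $S$ and $v_j'$ in $T$ if $b_j = 1$. Add to $M$ a special edge on two new
vertices, one in $S$ and one in $T$. If $n$ is even, add one more edge on two new
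vertices, whose left end is in $S$ and whose right end is not in $T$.
Then $|S| + |T| = n+1$. The correct outputs are the special edge and one edge for each
$j$ with $a_j = b_j = 1$.

The players relabel both sides by public uniformly random permutations, and run the
protocol. If there is no such $j$, then the output is the special edge with probability
at least $9/10$. Any two correct outputs are exchanged by an automorphism of $(M,S,T)$.
Hence, given the relabeled input, the special edge is uniformly distributed among the
correct outputs. If such a $j$ exists, it is therefore output with probability at most
$1/2$. Two independent runs distinguish the two cases with error at most $1/4$.
\end{proof}

\begin{lemma} \label{lemma:protocol}
Under the assumptions of Theorem~\ref{theorem:lower}, there is a protocol that
communicates $O(\log m \cdot \log(2k \log m))$ bits.
\end{lemma}
\begin{proof}
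For each edge $h$ of $K_{n,n}$, let $\mathcal{F}_h$ be the set of
$\sigma \in \mathcal{F}$ such that the coordinate $h$ of $\varphi(\sigma)$ is zero.
This coordinate is non-negative on $\mathcal{F}$. Thus, $\mathcal{F}_h$ is a sublattice
by \eqref{eq:modular}.

Bob considers the union of the arc sets $A(\mathcal{F}_h)$ over all $h \in S \times T$.
Let $X$ be the set of nodes reachable from $\top$. If $\bot \notin X$, then
Lemma~\ref{lemma:closed} and the injectivity of $D$ give one matching $\sigma$, with
$D(\sigma) = X$, that belongs to $\mathcal{F}_h$ for all $h \in S \times T$.
This contradicts \eqref{eq:hall}. Hence Bob can choose a simple path from $\top$ to
$\bot$, which has at most $m+1$ arcs.

Alice chooses $\sigma \in \mathcal{F}$ with $\varphi(\sigma) = \chi_M$.
Bob's path starts inside $D(\sigma)$ and ends outside it. By binary search with at most
$2 \log m$ questions of the form ``is $e$ in $D(\sigma)$?'', where $e \in E$, he finds an
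arc of the path that leaves $D(\sigma)$. He outputs an edge $h \in S \times T$ such that
this arc belongs to $A(\mathcal{F}_h)$. Then $\sigma \notin \mathcal{F}_h$, and so
$h \in M$.

To ask about $e$, Bob names its end $v \in V_1$ with $\lceil \log k \rceil$ bits.
The question is then whether $e$ precedes the edge of $\sigma$ in the list of $v$, where
being uncovered is placed last. This is a comparison of two integers with $O(\log m)$
bits, one held by each player. Two $q$-bit integers can be compared with error
$\varepsilon$ using $O(\log q + \log(1/\varepsilon))$ bits of communication~\cite{Nisan}.
Taking $\varepsilon := 1/(20 \log m)$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:lower}]
{\bf (L1)} The first bound follows from Lemmas~\ref{lemma:rw} and~\ref{lemma:protocol}.
Since $k \le m$, it gives $(\log m)^2 = \Omega(n)$. If $k = n^{O(1)}$ and $m \le 2^n$,
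then $\log(2k \log m) = O(\log n)$, which gives the last bound.

{\bf (L2)} Call two perfect matchings of $K_{n,n}$ \emph{adjacent} if their symmetric
difference is a single cycle. Kane, Lovett, and Rao~\cite[Theorem~1.8]{KLR} proved that
a family of pairwise non-adjacent perfect matchings has at most $n!/2^{(n-4)/2}$ members.

For a perfect matching $M$, the set of $\sigma \in \mathcal{F}$ with
$\varphi(\sigma) = \chi_M$ is non-empty, and it is a sublattice by \eqref{eq:modular}.
Let $\sigma_M$ be the meet of its members. Suppose that $M$ and $M'$ are adjacent.
They are the only perfect matchings contained in $M \cup M'$. By \eqref{eq:modular} and
integrality, $\varphi(\sigma_M \wedge \sigma_{M'})$ is therefore $\chi_M$ or $\chi_{M'}$,
say $\chi_M$. The choice of $\sigma_M$ implies that
\begin{equation*}
D(\sigma_M) \subseteq D(\sigma_M \wedge \sigma_{M'}) \subseteq D(\sigma_{M'}).
\end{equation*}
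Since $D$ is injective, $|D(\sigma_M)| \neq |D(\sigma_{M'})|$.
Thus, the value $|D(\sigma_M)| \in \{1,\dots,m+1\}$ divides the $n!$ perfect matchings
into at most $m+1$ pairwise non-adjacent families. Hence $m + 1 \ge 2^{(n-4)/2}$.

{\bf Upper bound.} For sets $S,T$ of $q$ left and $q$ right vertices, we construct a
strict marriage instance $H(S,T)$ on $S \cup T$ such that every perfect matching between
$S$ and $T$ is obtained from a stable matching by identifying parallel edges.
For $q = 1$, take one edge. For $q \ge 2$, fix $S' \subseteq S$ of size
$\lfloor q/2 \rfloor$, and list the subsets $T_1,T_2,\dots$ of $T$ of this size.
The $j$th \emph{layer} is the union of $H(S',T_j)$ and
$H(S \setminus S', T \setminus T_j)$. Let $H(S,T)$ be the edge-disjoint union of all
layers. Left vertices prefer earlier layers, right vertices prefer later layers, and the
preferences inside a layer are kept.

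A stable perfect matching of one layer is stable in $H(S,T)$, since an edge of another
layer is worse for one of its ends. This proves the required property by induction.
By (G1), all stable matchings of $H(S,T)$ are perfect. Hence, for $q = n$, summing the
coordinates of parallel edges gives an integral representation of ${\bf B}_n$.
The number $m(q)$ of edges satisfies
$m(q) \le 2^q \bigl(m(\lfloor q/2 \rfloor) + m(\lceil q/2 \rceil)\bigr)$, and so
$m(n) = 2^{O(n)}$.
\end{proof}

\end{document}
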